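# Beyond Conditional Guarantees: A Connectivity Threshold for Local Mass in Variational Inference

Claude

*Autonomous unpublished manuscript*

Xu, He and Moka gave local conditions under which an approximation keeps the small-ball scale of a posterior. We determine how far such guarantees extend to variational optima over chordal graphical models. Suppose the posterior has an isotropic cusp of local dimension $a$, and the variational graph has vertex connectivity $\kappa$. If $a<\kappa$, every optimum keeps both Mass Indices. If $a>\kappa$, every ELBO optimum has a density bounded above and below, so the cusp disappears. Changing the RE-KL order or reversing KL cannot restore the scale. For RE-KL objectives, we compute both indices of the optimum from the chromatic roots of the graph, for all but finitely many $a$. At $a=\kappa$, every intermediate Power Mass Index can occur. The main bounds hold at each finite radius and for approximate optimisers.

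## 1 Introduction

Variational inference selects an approximation by optimising a global objective, usually the evidence lower bound (ELBO). Xu, He and Moka [1] showed that a small KL divergence does not control the decay of small-ball probabilities at a given point. They summarised this decay by two *Mass Indices*, and gave sufficient conditions for comparing them in terms of a local divergence, the *regularised extended KL* (RE-KL). Their counterexamples are not variational optima, and they point out that their conditions do not describe optima either. This raises our central question: how much dependence must a variational family allow before optimisation preserves local mass?

We answer it for families that factorise over a chordal graph $G$, with unrestricted factors. These include trees, Markov chains of any order and general junction-tree approximations. The target has a cusp, with mass of order $r^a(\log(1/r))^\beta$ in the ball of radius $r$, where $a$ is below the ambient dimension $d$. Every such family contains distributions with exactly this scale, so the issue is whether the objective selects them.

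We show that the threshold is the vertex connectivity $\kappa$ of $G$. For $a<\kappa$, optimal approximations keep the target's small-ball mass up to constants. For $a>\kappa$, ELBO optima have mass of order $r^d$, as if there were no cusp. Thus deleting one edge from the complete graph erases every cusp with $a>d-2$, while a first-order Markov chain keeps every cusp with $a<1$.

The reason is that a separator $S$ must signal the cusp to both of its sides. Its coordinates can all be smaller than $r$ because of the cusp, with probability about $r^a$. They can also be small by coincidence, with probability about $r^{|S|}$. The ELBO rewards following the signal only when the first explanation dominates.

We next replace KL by the global RE-KL of order $\alpha<1$. The threshold does not move, but part of the cusp can now survive above it. We determine the surviving power and logarithmic orders from the chromatic polynomial of $G$. Examples show that at $a=\kappa$ the outcome can depend on a bounded likelihood factor.

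## 2 Related work

**Local mass.** The closest work is [1]. Its Theorem 4.4 constructs KL-convergent sequences with a prescribed wrong Power Mass Index. Its Theorem 5.8 compares Mass Indices under local RE-KL hypotheses. We obtain unconditional statements about optimisers, and show that both hypotheses fail above the connectivity threshold.

**Structured variational inference.** Structured families go back to Saul and Jordan [2] and Wiegerinck [3]. Sheng et al. [4] prove existence, uniqueness and regularity results for star graphs and strongly log-concave targets, by optimising separately at each value of the root. Zhang and Gao [5] show that Markov-chain families can attain contraction rates that product families miss. We fix the data, allow every chordal graph and treat unbounded densities. Overlapping separators prevent a reduction to independent conditional problems.

**Choice of divergence.** Minka [6] describes $\alpha$-divergence projections through moment matching with $p^{1-\alpha}q^\alpha$. Lemma B.3(a) is an approximate form of this classical condition. Margossian et al. [7] compare divergences through the variances of factorised Gaussian approximations. Our comparison concerns small-ball exponents, and it uses finite modifications of the approximation in addition to first-order conditions.

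**Graphs and singular measures.** Connectedness governs which variables can be jointly extreme in extremal graphical models [8, 9]. Typical projections preserve almost-everywhere local dimensions below the dimension of their range [10], which parallels the condition $|S|>a$. Neither line of work concerns variational optima.

## 3 Preliminaries

**Notation.** Let $\Theta=[-1,1]^d$ and $V=\{1,\dots,d\}$. Densities and integrals refer to the uniform probability measure in each coordinate. We identify a density with its measure and write $q_S$ for its marginal on $S\subseteq V$, so $q_\varnothing$ is its total mass. Let $\|x\|$ be the maximum norm, $B_r=[-r,r]^d$ and $\ell(r)=1+\log(1/r)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparison up to positive constants.

If $\log q(B_r)/\log r\to b\in(0,\infty)$, the Power Mass Index at the origin is $\mathrm{MI}_{\rm pow}(q)=d/b$. If $q(B_r)\asymp r^b\ell(r)^{b'}$, the Logarithmic Mass Index is $\mathrm{MI}_{\log}(q)=b'$. These cases of [1, Definition 4.1] suffice here, and the choice of norm does not affect them.

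**Definition 3.1 (RE-KL [1]).** For $\alpha\in(0,1)$, let $f_\alpha(u)=(\alpha u-u^\alpha+1-\alpha)/(1-\alpha)$. Let $f_1(u)=u\log u-u+1$. Set
$$D^E_\alpha(q\|p)=\int_E p\,f_\alpha(q/p),\qquad \overline D{}^E_\alpha(q\|p)=\frac{D^E_\alpha(q\|p)}{p(E)}.$$
Any $p$-singular part of $q$ adds $\alpha/(1-\alpha)$ times its mass in $E$. We write $D_\alpha=D^\Theta_\alpha$, so $D_1$ is KL divergence.

**Chordal graphs.** Throughout, $G$ is a chordal graph on $V$ that is not complete. A *clique* is any set of pairwise adjacent vertices, possibly empty. Let $\omega$ be the largest size of a clique. Let $\kappa$ be the least number of vertices whose removal leaves a disconnected graph.

Given an ordering of $V$, the *parents* $\mathrm{pa}(v)$ are the earlier neighbours of $v$, and $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. The ordering is *perfect* if every $\mathrm{pa}(v)$ is a clique. Let $\mathcal Q_G$ consist of the probability densities that are products of nonnegative functions of cliques.

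**Lemma 3.2 (Perfect factorisation [11, 12]).** *Every clique is an initial segment of a perfect ordering. For any perfect ordering, $\mathcal Q_G$ is the set of products $\prod_v k_v(x_v\mid x_{\mathrm{pa}(v)})$ of conditional densities.*

For a given $q$, we use the *canonical kernels* $k_v=q_{\mathrm{fa}(v)}/q_{\mathrm{pa}(v)}$, with $k_v=1$ where the denominator vanishes.

**Problem formulation.** Fix $\alpha\in(0,1]$ and a target $p$. The optimisation error of $q\in\mathcal Q_G$ is
$$\Delta(q)=D_\alpha(q\|p)-\inf_{q'\in\mathcal Q_G}D_\alpha(q'\|p).$$
For $\alpha=1$, this is the shortfall from the best ELBO in the family.

## 4 The graph framework

### 4.1 Chromatic profile: Counting parents

Let $n_j$ be the number of vertices with $j$ parents in a perfect ordering. Colouring the vertices in that order shows that the chromatic polynomial is $\prod_j(t-j)^{n_j}$. Hence $n_j$ does not depend on the ordering.

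**Definition 4.1 (Chromatic profile).** For $s\ge0$, let
$$R(s)=\sum_j n_j\min\{1,(s-j)_+\}.$$

**Lemma 4.2 (Connectivity and the profile).** *We have $\kappa<\omega$, and $n_j=1$ for $0\le j<\kappa$. Moreover, $R(s)=s$ on $[0,\kappa]$, $R(s)>s$ on $(\kappa,d)$, and $R(s)=d$ for $s\ge\omega$.*

### 4.2 Optimal scale: A finite-radius notion

Conditional independence need not survive weak limits [13], so we do not assume that the infimum is attained. An *optimum* means any weak limit of a sequence $q_n\in\mathcal Q_G$ with $\Delta(q_n)\to0$. Optima exist by compactness, and every minimiser is one.

**Definition 4.3 (Optimal scale).** A function $g(r)=r^b\ell(r)^{b'}$ is the *optimal scale* if there are $c,C>0$ such that
$$c\,g(r)-C\Delta(q)\ \le\ q(B_r)\ \le\ C\,g(r)+C\Delta(q)$$
for every $q\in\mathcal Q_G$ and every $r\in(0,1]$.

By the portmanteau theorem and $g(r/2)\asymp g(r)$, every optimum then has small-ball mass comparable to $g$. Its Mass Indices are $d/b$ and $b'$.

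## 5 Local mass at the variational optimum

Complete proofs are given in Appendix B.

**Assumption 1 (Power-log cusp).** *For some $a\in(0,d)$ and $\beta\in\mathbb R$, the target density satisfies*
$$p(x)\asymp\|x\|^{a-d}\,\ell(\|x\|)^\beta\qquad\text{on }\Theta\setminus\{0\}.$$

Thus $p(B_r)\asymp H(r):=r^a\ell(r)^\beta$. No symmetry or smoothness is required of the bounded factor. Such posteriors arise from a regular prior and a power-log likelihood, as in [1, Theorem 5.1]. A coordinatewise quantile transform also covers a standard Gaussian prior on $\mathbb R^d$ with likelihood comparable to $\min\{1,\|x\|\}^{a-d}$.

### 5.1 The connectivity threshold

**Theorem 5.1 (Connectivity threshold).** *Under Assumption 1, let $\alpha\in(0,1]$.*

*(i) If $a<\kappa$, the optimal scale is $H(r)$. Every optimum has both Mass Indices of $p$.*

*(ii) If $a>\kappa$ and $\alpha=1$, the optimal scale is $r^d$. Every optimum has a density bounded above and away from zero on $\Theta$.*

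*(iii) If $a>\kappa$, then for each $\alpha\in(0,1]$ there are $b>a$ and $c,C>0$ such that*
$$\Delta(q)\ \ge\ c\,q(B_r)-Cr^b\qquad(q\in\mathcal Q_G,\ 0<r\le1).$$

**Interpretation.** Part (iii) is a lower bound on the cost of local accuracy. Keeping a fixed fraction of $p(B_r)$ at a small radius forces an optimisation error of order at least $p(B_r)$. Sufficiently accurate optimisation therefore removes that mass. This happens although $\mathcal Q_G$ contains the product density proportional to $\prod_i|x_i|^{a/d-1}\ell(|x_i|)^{\beta/d}$, which has the correct scale.

A good global fit does not help. The target $(1-\varepsilon)+\varepsilon p$ satisfies Assumption 1 with the same exponents, and its optimal KL value is at most $-\log(1-\varepsilon)$.

Finally, an optimum can have the target's Power Mass Index $M=d/a$ only if $\kappa\ge d/M$. Every vertex has degree at least $\kappa$, so this requires at least $d^2/(2M)$ edges.

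### 5.2 Exact indices under RE-KL objectives

For $\alpha<1$, let $\sigma$ be the least nonnegative solution of
$$\sigma=(1-\alpha)a+\alpha R(\sigma).\tag{5.1}$$
By Lemma 4.2 and continuity, it exists and lies in $[a,d)$.

**Theorem 5.2 (Chromatic formula).** *Under Assumption 1, let $\alpha\in(0,1)$.*

*(i) If $\sigma>\omega$, the optimal scale is $r^d$.*

*(ii) If $\sigma<\omega$ is not an integer, put $n=n_{\lfloor\sigma\rfloor}$. Then $\alpha n<1$, and the optimal scale is $r^{R(\sigma)}\ell(r)^{n(1-\alpha)\beta/(1-\alpha n)}$. Every optimum $q$ satisfies*
$$\mathrm{MI}_{\rm pow}(q)=\frac d{R(\sigma)},\qquad \mathrm{MI}_{\log}(q)=\frac{n(1-\alpha)}{1-\alpha n}\,\beta .$$

**Interpretation.** The objective sees the cusp through the measure $p^{1-\alpha}q^\alpha$, whose local dimension is $\sigma$. Reallocating mass $r^\sigma$ within each sufficiently large clique puts mass $r^{R(\sigma)}$ in $B_r$. Equation (5.1) balances this cost against the gain. It can have several solutions, and optimisation selects the least. For fixed $G$ and $\alpha$, the theorem omits only $\sigma\in\{1,\dots,\omega\}$, hence at most $\omega$ values of $a$.

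### 5.3 Consequences for local RE-KL

Theorem 5.8 of [1] assumes either that $\overline D{}^{B_r}(q\|p)$ has limit superior below $1$, or that $\overline D{}^{B_r}(p\|q)$ stays bounded. We read the second quantity as infinite when $q(B_r)=0$.

**Corollary 5.3 (Limits of the local conditions).** *Under Assumption 1, let $q$ be an optimum for some $\alpha\in(0,1]$, and fix $\alpha'\in(0,1)$. If $a<\kappa$, both normalised divergences of order $\alpha'$ stay bounded as $r\downarrow0$. If $a>\kappa$, then*
$$\overline D{}^{B_r}_{\alpha'}(q\|p)\to1,\qquad \overline D{}^{B_r}_{\alpha'}(p\|q)\to\infty .$$
*For $a>\kappa$, the minimiser of the inclusive divergence $D_1(p\|\cdot)$ over $\mathcal Q_G$ has the same limits, and its small-ball mass is $O(r^b)$ for some $b>a$.*

Thus even the mass-covering direction of KL loses local mass above the threshold.

## 6 Worked families

**Trees and banded approximations.** Consider a Markov chain of order $w$, where $1\le w\le d-2$. It has $\kappa=w$, $n_j=1$ for $j<w$, and $n_w=d-w$. Every tree has the profile of the case $w=1$. Let $a>w$ and $\alpha<1$, and exclude the values omitted by Theorem 5.2. If $\alpha(d-w)<1$, the optimum has local dimension
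$$w+(d-w)\min\Big\{1,\frac{(1-\alpha)(a-w)}{1-\alpha(d-w)}\Big\}.$$
Otherwise its local dimension is $d$.

**A dense graph with one weak link.** Attach a pendant vertex to a complete graph on $d-1\ge3$ vertices. Then $\kappa=1$. For $a>2$ and $\alpha<1$, with the same exclusions, the optimum has local dimension $\min\{d,\ a+1/(1-\alpha)\}$.

For a comparison under the ELBO, take $d=100$ and $a=3/2$. This graph has 4852 edges and gives Power Mass Index $1$. A second-order chain has 197 edges and keeps the true index $200/3$.

## 7 Conclusion

For isotropic cusps and chordal families, vertex connectivity separates preservation of local mass from loss of a power of $r$. The divergence order controls the size of the loss but not the threshold. At $a=\kappa$, Example A.1 rules out a general formula for ELBO optima in terms of $G$, $a$ and $\beta$. We do not determine the exact scale at the integer values omitted by Theorem 5.2. The proofs also use chordality and the comparison in Assumption 1 on the whole cube.

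## A Examples and Counterexamples

**Example A.1 (Every index at the threshold).** Fix $\kappa\ge1$ and $d=\kappa+2$, and write $x=(w,y,z)$ with $w\in[-1,1]^\kappa$. Let $G$ be complete except for the edge between $y$ and $z$. We construct targets with $a=\kappa$ and $\beta=0$ whose KL minimisers have any prescribed Power Mass Index in $[1,d/a]$.

Let $s=s(w)$ be the power of two with $s/2<\|w\|\le s$. Fix $\lambda\in[0,1]$, and set $\rho=s^\lambda$, $I=\{y:\rho/2\le|y|\le\rho\}$ and $L=2^{24}$. Take
$$p(w,y,z)\propto F_s(y,z):=\max\{s,|y|,|z|\}^{-2}\,L^{\mathbf 1_{I\times I}(y,z)}.$$

Members of $\mathcal Q_G$ have the form $q_0(w)Q_1(y\mid w)Q_2(z\mid w)$. By the chain rule, such a density minimises KL exactly when two conditions hold. First, for almost every $w$, the product $Q=Q_1\otimes Q_2$ maximises $W_s(Q)=\exp\int Q\log(F_s/Q)$. Second, $q_0\propto\max W_s$. Maximisers exist by weak compactness of product measures and lower semicontinuity of KL. Only countably many $s$ occur, so they can be chosen measurably.

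The kernel $1/\max\{|y|,|z|\}$ has $L^2$ operator norm at most $4$ [15, Theorem 341]. Jensen's inequality therefore gives
$$W_s(Q)\le L^{Q(I\times I)}\Big(\int\frac{\sqrt{Q_1Q_2}}{\max\{|y|,|z|\}}\Big)^2\le16L^{Q(I\times I)}.$$
The uniform law on $I\times I$ has $W_s\ge L/4$. Hence $q_0\asymp1$, and every maximiser satisfies $Q_1(I),Q_2(I)\ge3/4$.

Optimality in the first factor gives $Q_1(y)\propto\exp\mathbb E\log F_s(y,Z)$, where $Z\sim Q_2$. This function varies by a bounded factor on $I$, so $Q_1\asymp1/\rho$ there. Comparing any $|y|\le\rho$ with $y=\rho$ yields
$$1\lesssim\rho\,Q_1(y)\lesssim\exp\Big(2\,\mathbb E\log_+\frac{\rho}{\max\{|y|,|Z|\}}\Big).$$
Since $Q_2(I)\ge3/4$, the right side is $\lesssim(\rho/|y|)^{1/2}$. The same bound holds for $Q_2$, so $\mathbb E\log_+(\rho/|Z|)\lesssim1$. The display and its symmetric version now give $Q_1,Q_2\asymp1/\rho$ on $[-\rho,\rho]$. Therefore every minimiser satisfies
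$$q(B_r)\asymp\int_0^r t^{\kappa-1}\min\{1,rt^{-\lambda}\}^2\,dt.$$
Its local dimension is $\kappa+2-2\lambda$ if $2\lambda\le\kappa$, and $\kappa/\lambda$ otherwise. As $\lambda$ runs from $0$ to $1$, this moves continuously from $d$ to $a$.

## B Proofs

Inequalities between densities hold almost everywhere. Implicit constants may depend on $p$, $G$, $\alpha$ and fixed exponents. They never depend on $q$, $x$ or $r$. Sums over $\rho$ run over $1,\frac12,\frac14,\dots$. We repeatedly use
$$1\lesssim p(x)\lesssim\|x\|^{-d},\qquad 1\le\frac{\ell(r)}{\ell(Mr)}\le1+\log M\quad(1\le M\le1/r).\tag{B.1}$$

### B.1 Additional lemmas

Fix a perfect ordering. If $w$ has parents, let $w^-$ be the last of them, and call $w$ a *successor* of $w^-$. This defines a forest. Let $K_v$ consist of $v$ and its iterated successors.

**Lemma B.1 (Subtrees).** *We have $\mathrm{pa}(w)\subseteq\mathrm{fa}(w^-)$. Vertices of $K_v$ have all their parents in $K_v\cup\mathrm{pa}(v)$. Vertices outside $K_v$ have no parent in $K_v$.*

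*Proof.* The other parents of $w$ precede $w^-$ and are adjacent to it, which gives the first claim. By iteration, every parent of $w$ lies on the chain $w^-,w^{--},\dots$. If that chain passes through $v$, the parents of $w$ that precede $v$ belong to $\mathrm{pa}(v)$. ∎

It is convenient to drop normalisation. Let $\mathcal C=\{tQ:t\ge0,\ Q\in\mathcal Q_G\}$, and define
$$\gamma(u,w)=w-wf_\alpha(u/w),\qquad\Gamma(q)=\int\gamma(q,p).$$
Explicitly, $\gamma(u,w)=(w^{1-\alpha}u^\alpha-\alpha u)/(1-\alpha)$ for $\alpha<1$, and $\gamma(u,w)=u-u\log(u/w)$ for $\alpha=1$. The function $\gamma$ is nondecreasing in $w$, and we extend it to $w=0$ by its limit. It satisfies $\gamma(u,w)\le w$, $\gamma(u,u)=u$ and $\gamma(0,w)=0$.

For a probability density $Q$ and an integrable $f\ge0$, put
$$W(Q;f)=\Big(\int f^{1-\alpha}Q^\alpha\Big)^{1/(1-\alpha)}\quad(\alpha<1),\qquad W(Q;f)=\exp\int Q\log\frac fQ\quad(\alpha=1).$$
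This quantity is monotone and homogeneous of degree one in $f$, and it is multiplicative under tensor products. Jensen's inequality and direct substitution give
$$\exp\int Q\log\frac fQ\le W(Q;f)\le\int f,\qquad\int\gamma(tQ,f)=\gamma\big(t,W(Q;f)\big).\tag{B.2}$$

Set $\delta=\alpha/4$. Call $q\in\mathcal C$ *stable* if
$$\Gamma(q')\le\Gamma(q)+\delta\|q'-q\|_1\qquad\text{for all }q'\in\mathcal C.$$
Taking $q'=0$ shows that $\Gamma(q)$ is then finite.

**Lemma B.2 (Reduction to stable densities).** *Let $W^*=\sup_{Q\in\mathcal Q_G}W(Q;p)\in(0,1]$. For every $Q\in\mathcal Q_G$ with $\Delta(Q)<\infty$, there is a stable $q$ with $\|Q-q/W^*\|_1\lesssim\Delta(Q)$.*

*Proof.* We use Ekeland's principle [14] in the following form. Let $\Gamma$ be upper semicontinuous and bounded above on a complete metric space, and let $\Gamma(q^0)\ge\sup\Gamma-\varepsilon$. Then some $q$ within distance $\varepsilon/\delta$ of $q^0$ satisfies $\Gamma(q')\le\Gamma(q)+\delta\,\mathrm{dist}(q,q')$ for all $q'$.

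The cone $\mathcal C$ is closed in $L^1$; compare [13]. Indeed, let $Q_n\in\mathcal Q_G$ converge to $Q_\infty$. Along a subsequence, all marginals converge almost everywhere. So $Q_\infty$ equals the product of its canonical kernels on $\{Q_\infty>0\}$. Both have mass one, so they agree almost everywhere. Also, $\Gamma=1-\int pf_\alpha(\cdot/p)$ is upper semicontinuous by Fatou's lemma.

Write $W=W(Q;p)$. By (B.2), $\sup\Gamma=W^*$ and $\Gamma(WQ)=W$. Moreover, $D_\alpha(Q\|p)=1-\gamma(1,W)$, whose derivative in $W$ is $-W^{-\alpha}\le-1$. Hence $W^*-W\le\Delta(Q)$. Ekeland's principle with $q^0=WQ$ gives a stable $q$ with $\|W^*Q-q\|_1\le(1+1/\delta)\Delta(Q)$. ∎

It now suffices to bound $q(B_r)$ uniformly over stable $q$. Until the proof of Corollary 5.3, $q$ denotes a stable density.

Let $S$ be a clique. Where $q_S>0$, write $W_S(x_S)=W(q(\cdot\mid x_S);p(x_S,\cdot))$. Call a conditional density $Q(\cdot\mid x_S)$ *admissible on $Z$* if
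$$q\,\mathbf 1\{x_S\notin B\}+tQ\,\mathbf 1\{x_S\in B\}\in\mathcal C$$
for all Borel $B\subseteq Z$ and all $t>0$.

**Lemma B.3 (Slice comparison).**

*(a) On $\{q_S>0\}$, we have $W_S/2\le q_S\le2W_S$. In particular, $q_S\le2p_S$.*

*(b) If $Q$ is admissible on $Z$, then $W(Q(\cdot\mid x_S);p(x_S,\cdot))\le3q_S$ on $Z$.*

*Proof.* Let $W'$ be the left side in (b). Apply stability for all $B$ and all rational $t$, and use (B.2). By continuity in $t$, for almost every $x_S\in Z$ and every $t>0$,
$$\gamma(t,W')\le\gamma(q_S,W_S)+\delta\,\|tQ-q(x_S,\cdot)\|_1 .$$
The first term on the right is finite, and is read as zero when $q_S=0$.

For (a), take $Q=q(\cdot\mid x_S)$. It is admissible on $\{q_S>0\}$, because the modification multiplies $q$ by a function of $x_S$. The norm equals $|t-q_S|$, so $|\partial_t\gamma(t,W_S)|\le\alpha/4$ at $t=q_S$. With $u=W_S/q_S$, this derivative lies between $\alpha\log u$ and $\alpha(u-1)$. Hence $1/2\le u\le2$.

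For (b), we may assume $W'>0$. Taking $t=W'$ gives $W'\le2q_S+(W'+q_S)/4$. ∎

The choice $S=\varnothing$, $Q=1$ shows that $q_\varnothing\asymp1$.

Next, fix a perfect ordering and the canonical kernels of $q$. By Lemma B.1, $P_v=\prod_{w\in K_v}k_w$ is a conditional density of $x_{K_v}$ given $x_{\mathrm{pa}(v)}$. Put
$$h_v=W(P_v;1),\qquad\hat h_v=\prod_{w:\,w^-=v}h_w.$$
The subtrees of the successors of $v$ are conditionally independent given $x_{\mathrm{fa}(v)}$. Thus $h_v=W(k_v;\hat h_v)$, where the integral is over $x_v$. If $k_v$ is replaced by another density $k$, this value becomes $W(k;\hat h_v)$.

**Lemma B.4 (Spread of a subtree).** *If $k$ is a probability density with $k(x_v)\lesssim|x_v|^{-\theta}$ for a fixed $\theta\in[0,1)$, then $W(k;\hat h_v)\gtrsim1$.*

*Proof.* We prove this by backward induction on $v$, together with
$$h_v\gtrsim\|x_{\mathrm{pa}(v)}\|^d\qquad\text{when }\mathrm{pa}(v)\ne\varnothing.\tag{B.3}$$
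Each successor of $v$ has $v$ as a parent, so the induction hypothesis gives $\hat h_v\gtrsim|x_v|^{d^2}$. Both $\int k\log(1/|x_v|)$ and $\int k\log k$ are bounded above. The first inequality in (B.2) now proves the lemma at $v$.

For (B.3), let $S=\mathrm{pa}(v)$. Where $q_S=0$, we have $k_v=1$ and so $h_v\gtrsim1$. Where $q_S>0$, Lemma B.1 gives $q(\cdot\mid x_S)=P_v\otimes P'$, with $P'$ a density in the coordinates outside $S\cup K_v$. Let $h'=W(P';1)$. By Lemma B.3(a) and (B.1),
$$q_S\lesssim\|x_S\|^{-d}h_vh',$$
and in particular $h'>0$.

Now replace $k_v$ by $1$ in $P_v\otimes P'$. The result is admissible on $\{q_S>0\}$, because only a factor on $\mathrm{fa}(v)$ changes. Lemma B.3(b) gives $q_S\gtrsim W(1;\hat h_v)h'\gtrsim h'$. Combining the two bounds and cancelling $h'$ proves (B.3). ∎

For $s>0$, let $\mathrm U(s)$ be the statement
$$q_S\lesssim\|x_S\|^{-(|S|-s)_+}\qquad\text{for all cliques }S\text{ and all stable }q,$$
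where the right side is $1$ if $|S|\le s$.

**This statement holds for every $s<a$.** To see it, choose a non-integer $s'\in(s,a)$. Integrating $p\lesssim\|x\|^{s'-d}$ gives $p_S\lesssim\|x_S\|^{-(|S|-s')_+}$, and Lemma B.3(a) applies.

**Lemma B.5 (Lower bounds on small cliques).** *Suppose $\mathrm U(s)$ holds. Then $q_S\gtrsim1$ for every clique with $|S|<s+1$. Moreover, for every clique $S$,*
$$q(B_r\mid x_S)\lesssim r^{R(s)-\min\{|S|,s\}}.\tag{B.4}$$
*If $s\ge\omega$, then $q\asymp1$.*

*Proof.* Induct on $|S|$, using a perfect ordering that starts with $S$. Consider the vertices $v\notin S$ with $\mathrm{pa}(v)\subseteq S$. Their subtrees $K_v$ partition $V\setminus S$.

If $T=\mathrm{pa}(v)$ is a proper subset of $S$, then $|T|<s$ and $q_T\gtrsim1$ by induction. Hence $k_v\lesssim|x_v|^{-(|T|+1-s)_+}$, and Lemma B.4 gives $h_v\gtrsim1$. If $\mathrm{pa}(v)=S$, replace $k_v$ by $1$. By Lemma B.4, the value of that subtree also becomes $\gtrsim1$.

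The product $Q$ of these subtree densities is admissible everywhere, because each modified kernel has $x_S$ as an argument. Lemma B.3(b) gives $q_S\gtrsim W(Q;1)\gtrsim1$.

For (B.4), again start the ordering with $S$. If $v$ has $j<s$ parents, the first claim and $\mathrm U(s)$ give $\int_{[-r,r]}k_v\lesssim r^{\min\{1,s-j\}}$, uniformly in the parents. For the other vertices, use the bound $1$. Integrate out $V\setminus S$ in reverse order. The omitted vertices of $S$ contribute exactly $\min\{|S|,s\}$ to $R(s)$.

If $s\ge\omega$, all clique marginals are $\asymp1$, and hence so are all kernels. ∎

For $\alpha<1$, let $A_\rho(x_S)$ be the integral of $p^{1-\alpha}q(\cdot\mid x_S)^\alpha$ over the part of the slice at $x_S$ where $\rho/2<\|x\|\le\rho$. Hölder's inequality and Lemma B.3(a) give
$$A_\rho\lesssim\big(H(\rho)\rho^{-|S|}\big)^{1-\alpha}q(B_\rho\mid x_S)^\alpha,\qquad q_S^{1-\alpha}\lesssim\sum_{\rho\ge\|x_S\|}A_\rho.\tag{B.5}$$

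**Lemma B.6 (Improving the exponent).** *If $\alpha<1$, then $\mathrm U(s)$ holds for all $s\in(0,\sigma)$.*

*Proof.* The function $F(s)=(1-\alpha)a+\alpha R(s)-s$ is continuous and positive on $[0,\sigma)$. Suppose $\mathrm U(s)$ holds with $s<\sigma$, and put $s'=s+F(s)/(1-\alpha)$. For $|S|>s$, (B.4) and (B.5) give
$$A_\rho\lesssim\big(\rho^{s'-|S|}\ell(\rho)^\beta\big)^{1-\alpha}.$$
The marginals with $|S|\le s$ are already bounded. Summing over $\rho$ proves $\mathrm U(s'')$ for every $s''\in(s,s')$. Since $F$ is bounded away from zero on compact subsets of $[0,\sigma)$, finitely many steps reach any exponent below $\sigma$. ∎

### Proof of Lemma 4.2

Start a perfect ordering with a clique $S$ of size $\omega$. Its vertices have $0,\dots,\omega-1$ parents. Let $j\le\omega-1$ be the least number of parents of a vertex outside $S$, and let $v$ attain it.

After deleting fewer than $j$ vertices, part of $S$ survives and every surviving vertex outside $S$ keeps a parent. The graph therefore stays connected. On the other hand, Lemma B.1 shows that deleting $\mathrm{pa}(v)$ separates $K_v$ from the nonempty set $S\setminus\mathrm{pa}(v)$. So $j=\kappa$. The remaining claims follow from
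$$R(s)=\min\{s,\omega\}+\sum_{w\notin S}\min\{1,(s-|\mathrm{pa}(w)|)_+\}.\qquad∎$$

### Proof of Theorem 5.1

**Part (i).** Call a coordinate *small* if it lies in $[-r,r]$. Let $E_S$ be the event that all coordinates in $S$ are small. If $|S|=\kappa>a$ and $1\le M\le1/r$, then
$$p(E_S\setminus B_{Mr})\lesssim r^\kappa\sum_{\rho>Mr}H(\rho)\rho^{-\kappa}\lesssim M^{-\kappa}H(Mr).\tag{B.6}$$
Taking $M=1$ and $S$ a clique gives the upper bound $q(B_r)\le2p(E_S)\lesssim H(r)$.

For the lower bound, let $E$ be the union of the events $E_S$ over all cliques of size $\kappa$. Choose a constant $u\asymp H(r)r^{-d}$ with $u\le p$ on $B_r$, and set
$$q'=q\,\mathbf 1_{E^c}+u\,\mathbf 1_{B_r}.$$

We first check that $q'\in\mathcal C$. Start a perfect ordering with a clique $S_0$ of size $\kappa$. By Lemma 4.2, every later vertex has at least $\kappa$ parents. Take the factor $q_{S_0}\mathbf 1_{E_{S_0}^c}+u\mathbf 1_{E_{S_0}}$ and, for each $v\notin S_0$, the factor
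$$k_v\,\mathbf 1\{\text{fewer than }\kappa\text{ coordinates in }\mathrm{fa}(v)\text{ are small}\}+\mathbf 1_{E_{\mathrm{fa}(v)}}.$$
The set $\mathrm{pa}(v)$ lies in $S_0$, or in $\mathrm{fa}(v^-)$ with $v^-\notin S_0$. So each later factor shares at least $\kappa$ coordinates with an earlier one. A nonzero term in the expanded product must therefore use all the first summands or all the second summands. Every clique lies in $S_0$ or in some $\mathrm{fa}(v)$ with $v\notin S_0$, so these two terms sum to $q'$.

Since $\gamma(u,p)\ge u$ on $B_r\subseteq E$, stability gives
$$(1-\delta)ur^d\le\int_E p\,\phi(q/p),\qquad\phi(z)=\gamma(z,1)+\delta z.$$
The function $\phi$ is continuous and bounded above, and $\phi(0)=0$. So for each $\zeta>0$ there is $C_\zeta$ with $\phi(z)\le\zeta+C_\zeta z$. Use this inside $B_{Mr}$, and use boundedness and (B.6) outside. We obtain
$$H(r)\lesssim M^{-\kappa}H(Mr)+\zeta H(Mr)+C_\zeta\,q(B_{Mr}),$$
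with a constant independent of $M$ and $\zeta$.

By (B.1), $H(Mr)\le M^a(1+\log M)^{|\beta|}H(r)$. Since $a<\kappa$, we can fix $M$ large and then $\zeta$ small to absorb the first two terms. Hence $q(B_{Mr})\gtrsim H(r)\asymp H(Mr)$ for all $r\le1/M$. Lemma B.2 completes part (i).

**Part (ii).** Choose $s\in(\kappa,a)$. Then $\mathrm U(s)$ holds and $R(s)>s$. For every clique $S$, (B.4) gives
$$\mathbb E_q\big[\log(1/\|X\|)\mid x_S\big]=\int_0^1q(B_t\mid x_S)\,\frac{dt}t\lesssim\int_0^1t^{R(s)-s-1}dt\lesssim1.$$
Every probability density $Q$ satisfies $\int Q\log Q\ge0$. So (B.1) gives $W_S\le\exp\mathbb E_q[\log p\mid x_S]\lesssim1$.

By Lemma B.3(a), $\mathrm U(\omega)$ holds, and Lemma B.5 gives $q\asymp1$. By Lemma B.2, each $Q\in\mathcal Q_G$ is within $L^1$ distance $O(\Delta(Q))$ of a function lying between two fixed positive constants. Both claims follow.

**Part (iii).** For $\alpha=1$, use part (ii) with $b=d$. For $\alpha<1$, choose $s<a$ with $b:=R(s)>a$, which is possible by Lemma 4.2. Apply (B.4) with $S=\varnothing$, and then Lemma B.2. ∎

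### Proof of Theorem 5.2

Part (i) follows from Lemmas B.6, B.5 and B.2.

For part (ii), let $j=\lfloor\sigma\rfloor$ and $N=\sum_{i<j}n_i$. Since $j<\omega$, we have $n\ge1$. On $[j,j+1]$, the function $F$ from Lemma B.6 has slope $\alpha n-1$. It is positive to the left of its zero $\sigma$, so $\alpha n<1$. Define
$$\mu(r)=r^\sigma\ell(r)^{(1-\alpha)\beta/(1-\alpha n)},\qquad\tau(r)=\mu(r)r^{-j},\qquad g(r)=r^N\tau(r)^n.$$
Then $g$ is the claimed scale, and (5.1) gives
$$H^{1-\alpha}g^\alpha=\mu.\tag{B.7}$$
By Lemmas B.5 and B.6, $q_S\asymp1$ for cliques with $|S|\le j$. Hence $k_v\asymp1$ for the $N$ vertices with fewer than $j$ parents.

**Upper bound.** For $0<\varepsilon\le(\sigma-j)/2$, let $L_\varepsilon$ be the least number in $[1,\infty]$ such that
$$q_S\le L_\varepsilon\,\mu(\|x_S\|)\,\|x_S\|^{-|S|-\varepsilon}\qquad\text{for all cliques with }|S|>j.$$
It is finite by Lemma B.6. The implicit constants below do not depend on $\varepsilon$.

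Let $v$ have $j$ parents. Since $\sigma<j+1$, we have $k_v\lesssim L_\varepsilon\,\mu(|x_v|)|x_v|^{-j-1-\varepsilon}$. Integration gives
$$\int_{[-\rho,\rho]}k_v\lesssim L_\varepsilon\,\tau(\rho)\rho^{-\varepsilon}.\tag{B.8}$$
Start the ordering with a clique $S$ of size greater than $j$. Outside $S$, exactly $N-j$ vertices have fewer than $j$ parents, and $n-1$ vertices have $j$ parents. Therefore
$$q(B_\rho\mid x_S)\lesssim\frac{g(\rho)}{\mu(\rho)}\,(L_\varepsilon\rho^{-\varepsilon})^{n-1}.$$
Put $\theta=\alpha(n-1)/(1-\alpha)<1$. By (B.5) and (B.7),
$$A_\rho\lesssim\big(\mu(\rho)\rho^{-|S|}(L_\varepsilon\rho^{-\varepsilon})^\theta\big)^{1-\alpha}.$$
Since $\sigma<|S|$, the sum of these bounds over $\rho\ge\|x_S\|$ is comparable to its term of smallest radius. So (B.5) gives $L_\varepsilon\lesssim L_\varepsilon^\theta$, and thus $L_\varepsilon\lesssim1$. Letting $\varepsilon\downarrow0$ yields, for $|S|>j$,
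$$q(E_S)\lesssim\mu(r),\qquad A_\rho\lesssim\big(\mu(\rho)\rho^{-|S|}\big)^{1-\alpha}.\tag{B.9}$$
Integrating all kernels and using the limit of (B.8) also gives $q(B_r)\lesssim r^N\tau(r)^n=g(r)$.

**Lower bound.** Let $m=p^{1-\alpha}q^\alpha$. By Lemma B.3(a), $m_S=q_S^\alpha W_S^{1-\alpha}\asymp q_S$ for every clique $S$.

Fix a perfect ordering and $t>0$ with $t\sup_{(0,1]}\tau\le1$. Let $\varepsilon_v$ equal $0$, $t\tau(r)$ or $1$, according as $v$ has fewer than, exactly or more than $j$ parents. On $E_{\mathrm{pa}(v)}$, replace $k_v$ by
$$(1-\varepsilon_v)k_v+\varepsilon_v\,r^{-1}\mathbf 1_{[-r,r]}.$$
Doing this for all $v$ gives $q'\in\mathcal C$ with the same mass as $q$. With $\psi=\sum_v\varepsilon_v\mathbf 1_{E_{\mathrm{pa}(v)}}$, we have
$$q'\ge(1-\psi)_+\,q\ \text{ on }\Theta,\qquad q'\gtrsim t^ng(r)r^{-d}\ \text{ on }B_r.$$
Let $m'=p^{1-\alpha}(q')^\alpha$. The first bound gives $\|q'-q\|_1\le2\int\psi q$ and $m'\ge(1-\psi)m$. The second bound and (B.7) give $m'(B_r)\gtrsim t^{\alpha n}\mu(r)$. Since the total masses of $q$ and $q'$ agree,
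$$(1-\alpha)\big(\Gamma(q')-\Gamma(q)\big)=\int(m'-m)\ge m'(B_r)-m(B_r)-\int\psi m.$$
Stability and $q_S\asymp m_S$ now imply, with a constant independent of $t$,
$$t^{\alpha n}\mu(r)\lesssim m(B_r)+\sum_v\varepsilon_v\,m(E_{\mathrm{pa}(v)}).$$
A vertex with $j$ parents contributes $\lesssim t\tau(r)r^j=t\mu(r)$. Because $\alpha n<1$, a small fixed $t$ absorbs these terms. Thus
$$\mu(r)\lesssim m(B_r)+\sum_{S\text{ clique},\ |S|>j}m(E_S).\tag{B.10}$$

For such $S$, Hölder's inequality and (B.9) give $\int_{[-r,r]^S}q_S^\alpha\lesssim\mu(r)^\alpha r^{(1-\alpha)|S|}$. So for $1\le M\le1/r$,
$$m(E_S\setminus B_{Mr})\le\int_{[-r,r]^S}q_S^\alpha\sum_{\rho>Mr}A_\rho\lesssim\mu(r)\Big(\frac{\mu(Mr)}{M^{|S|}\mu(r)}\Big)^{1-\alpha}.$$
By (B.1) and $\sigma<|S|$, the last factor tends to zero as $M\to\infty$, uniformly in $r$. For a large fixed $M$, (B.10) therefore gives
$$\mu(r)\lesssim m(B_{Mr})\le p(B_{Mr})^{1-\alpha}q(B_{Mr})^\alpha.$$
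By (B.7), $q(B_{Mr})\gtrsim g(r)\asymp g(Mr)$ for all $r\le1/M$. Lemma B.2 completes the proof. ∎

### Proof of Corollary 5.3

Let $u_r=q(B_r)/p(B_r)$. Then
$$f_{\alpha'}(u_r)\le\overline D{}^{B_r}_{\alpha'}(q\|p)\le1+\frac{\alpha'}{1-\alpha'}u_r.$$
The left inequality is [1, Theorem 5.6]. The right one follows from $f_{\alpha'}(u)\le1+\alpha'u/(1-\alpha')$. The same bounds hold in the other direction, with $1/u_r$ in place of $u_r$.

Theorem 5.1 and the portmanteau theorem give $u_r\asymp1$ when $a<\kappa$, and $u_r\to0$ when $a>\kappa$. Since $f_{\alpha'}(0)=1$ and $f_{\alpha'}(u)\to\infty$ as $u\to\infty$, the claims for optima follow.

By Gibbs' inequality, the inclusive-KL minimiser is $q=\prod_v p_{\mathrm{fa}(v)}/p_{\mathrm{pa}(v)}$. For every $s<a$, we have $1\lesssim p_S\lesssim\|x_S\|^{-(|S|-s)_+}$. The integration used for (B.4) then gives $q(B_r)\lesssim r^{R(s)}$. If $a>\kappa$, choose $s<a$ with $R(s)>a$. This gives the stated mass bound and $u_r\to0$. ∎
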